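# Higher-Order Orthogonal Instruments and the Price of a Slow First Step: An Application to Binary Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal instruments remove the first-order effect of an estimated nuisance function from a conditional moment restriction. In nonlinear models a second-order effect remains, so the first step is usually required to converge faster than $n^{-1/4}$. We determine how far this requirement can be relaxed, and at what cost. We consider smooth binary-outcome models with a known design, in which the bounded nuisance function is restricted only by a bound on the first-step error. If the uniform error is $n^{-a}$ with $1/(2k+2)<a<1/(2k)$, the asymptotic minimax variance is at least $1/I_k$, where $I_k$ is the largest relevance of an instrument that is orthogonal to order $k$. The bound is attained under rank and identification conditions. We apply it to the model $\mathbb P(Y=1|Z,X)=F(\theta Z+\eta(X))$ with $\theta>0$, a bounded continuous $Z$, and a link with a positive analytic density. Probit is the only such link whose relevant instruments run out at a finite order, and it needs the rate $n^{-1/4}$. For every other link, $\sqrt n$-estimation is possible exactly when the uniform first-step error decays at some polynomial rate. For logit at $\eta=0$, $I_k$ decays exponentially. For logit with no first step and only a bound $|\eta|\le\delta$, the minimax rate is $n^{-\omega/2}\log n$, where $\omega$ is an explicit harmonic measure.

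**Keywords:** Conditional Moment Restrictions; Higher-Order Orthogonality; Minimax Bounds.

**JEL classification:** C13; C14; C25.

## 1. Introduction

Many conditional moment restrictions (CMRs) contain an unknown function that is estimated by machine learning in a first step. Argañaraz and Escanciano (2024) (AE) characterize the instruments that make the resulting moment locally insensitive to that step, the Orthogonal Instrumental Variables (OR-IVs). They point out that an OR-IV may carry no information about the parameter of interest, and they characterize those that are also relevant (ORR-IVs).

AE develop inference for a partially linear model. Orthogonality is global there, so the first step may be slow as long as the product of its error and the error in the instrument is $o(n^{-1/2})$. In a nonlinear CMR, an OR-IV also leaves a bias of the order of the squared first-step error. One can ask the instrument to be orthogonal to further derivatives, but each added condition may reduce its relevance.

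This paper shows that this loss of relevance is a property of the estimation problem, which no other method avoids. We study smooth CMRs with a binary outcome and a known design. Let $I_k$ be the largest relevance of an instrument that is orthogonal to order $k$. Suppose the nuisance function is known only up to a uniform error $n^{-a}$, with $1/(2k+2)<a<1/(2k)$. Then the asymptotic minimax variance is at least $1/I_k$, with equality under rank and identification conditions. The efficiency bound is thus a step function of the first-step rate. Its step at $k=1$ is the bound of Chamberlain (1992).

Our application is the partially linear binary choice model with a positive coefficient on a bounded continuous regressor, such as a randomized dose or price. The link has a positive analytic density. OR-IVs exist at every finite order, so the outcome depends on AE's distinction between existence and relevance. We obtain three results.

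1. For probit, every second-order OR-IV is irrelevant. For every other link, ORR-IVs exist at all orders.
2. Relevance tends to zero with the order for every link. Combined with the first result, this gives necessary and sufficient first-step rates for $\sqrt n$-estimation in each $L^q$ norm, $2\le q\le\infty$.
3. For logit, the coefficient can be estimated at a polynomial rate with no first step at all, given only a bound on the nuisance function. We find the minimax rate, including its logarithmic factor.

Our findings build on the literature on higher-order orthogonality. Mackey, Syrgkanis and Zadik (2018) show that order $k$ makes a first-step rate $o(n^{-1/(2k+2)})$ sufficient. They and Jin, Mackey and Syrgkanis (2025) find that Gaussian *treatment noise* obstructs higher orders in partially linear regression. Our obstruction lies in the link. The order-$k$ moment that we use is not new: it is the projected score of Waterman and Lindsay (1996) and Bonhomme, Jochmans and Weidner (2024, 2026). Bonhomme, Jochmans, Newey and Weidner (2026) construct higher-order orthogonal moments from independent copies of the data, and Escanciano and Terschuur (2026) study the cost of second-order orthogonality. To our knowledge, the exact lower bound over all estimators at every order, the classification of links, and the logit rate are new.

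We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). In that framework, Jin and Syrgkanis (2025) prove that the squared first-step error is unavoidable for a broad class of functionals of generalized regressions. Our models are overidentified, which is why they can escape that term. The logit rate is related to estimation of a scale parameter in a mixture (Ishwaran, 1996; Kotekal, 2024). Harmonic measures also govern the stability of analytic continuation (Trefethen, 2020).

Section 2 describes the setting and Section 3 gives the efficiency bound. Section 4 treats binary choice, Section 5 describes the estimator, and Section 6 concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|_q$ is the $L^q$ norm under the law of the conditioning variables, and $\Phi$ is the standard normal distribution function. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

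## 2. General Setting

We observe $n$ independent copies of $(Y,W)$, where $Y\in\{0,1\}$, $W=(Z,X)$, and

$$
\mathbb E\left[Y-\mu(W,\theta,\eta(X))\mid W\right]=0. \tag{2.1}
$$

The function $\mu(w,\theta,u)$ is known. The scalar $\theta$ is the parameter of interest and $\eta$ is an unknown real function.

**Assumption 1.**

(i) $X$ is a random vector with an atomless law. Given $X=x$, $Z$ has a density $e(z|x)$ with respect to a finite measure $\nu$, and $e$ lies between two positive constants.

(ii) $\theta$ belongs to a nondegenerate compact interval $\Theta$, and $\eta$ is measurable with $|\eta|\le B$.

(iii) There is a compact interval $\Theta^+$ containing $\Theta$ in its interior such that, on $\Theta^+\times[-B,B]$, $\mu$ is bounded away from 0 and 1 and is infinitely differentiable in $(\theta,u)$. Each derivative is bounded uniformly in $w$.

The first step comes from a separate sample, on which we condition. Its realized value is a function $\eta_0$ with $\sup|\eta_0|<B$. Its error is at most $\delta_n$ in $L^q$, for a given $q\in[2,\infty]$. Fix $\theta_0$ in the interior of $\Theta$ and define, for $t>0$,

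$$
R_n(t)=\inf_{\hat\theta}\ \sup_{\substack{|\theta-\theta_0|\le1/\log n\\ \|\eta-\eta_0\|_q\le\delta_n}}\mathbb P_{\theta,\eta}\left(\sqrt n\,|\hat\theta-\theta|>t\right).
$$

The infimum is over all estimators, which may use $\eta_0$, $\delta_n$ and the law of $W$. No smoothness or sparsity is imposed on $\eta$. We call $\theta$ *$\sqrt n$-estimable* if $\lim_{t\to\infty}\limsup_nR_n(t)=0$.

## 3. Orthogonality, Relevance, and Efficiency at Order $k$

Let $\sigma^2=\mu(1-\mu)$ and $A_k=(\partial_u\mu,\dots,\partial_u^k\mu)'$, both evaluated at $(W,\theta,\eta(X))$. We call $\kappa\in L^2(W)$ an *OR-IV of order $k$* if

$$
\mathbb E[\kappa(W)A_k\mid X]=0.
$$

It is an *ORR-IV of order $k$* if, in addition, $\mathbb E[\kappa\,\partial_\theta\mu]\ne0$. For $k=1$ these are the notions in AE. Define

$$
I_k(\theta,\eta)=\inf_\beta\ \mathbb E\left[\frac{(\partial_\theta\mu-\beta(X)'A_k)^2}{\sigma^2}\right], \tag{3.1}
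$$

where $\beta$ ranges over bounded measurable functions, and write $I_k=I_k(\theta_0,\eta_0)$.

The orthocomplement of the functions $\beta(X)'A_k/\sigma$ consists of the functions $\sigma\kappa$ with $\kappa$ an OR-IV of order $k$. Hence (3.1) is the maximum of $\mathbb E[\kappa\,\partial_\theta\mu]^2$ over such instruments with $\mathbb E[\sigma^2\kappa^2]\le1$. In particular, an ORR-IV of order $k$ exists if and only if (3.1) is positive.

The next assumption is used only for upper bounds.

**Assumption 2 (order $k$).**

(i) $\mathbb E[(\mu(W,\theta',\eta(X))-\mu(W,\theta,\eta(X)))^2]\ge c(\theta'-\theta)^2$ for all $\theta,\theta'\in\Theta^+$ and $|\eta|\le B$.

(ii) The Gram matrix of $\partial_\theta\mu,\partial_u\mu,\dots,\partial_u^k\mu$ in $L^2(\nu)$ has eigenvalues bounded away from zero, uniformly in $x$, $\theta\in\Theta^+$ and $|u|\le B$.

**Theorem 1.** *Let Assumption 1 hold, and fix $k\ge1$ and $t>0$.*

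*(i) If $\sqrt n\,\delta_n^{\min(k,q)}\to\infty$, then $\liminf_nR_n(t)\ge2\Phi(-t\sqrt{I_k})$.*

*(ii) If, in addition, Assumption 2 holds at order $k$ and $\sqrt n\,\delta_n^{\min(k+1,q)}\to0$, then $R_n(t)\to2\Phi(-t\sqrt{I_k})$.*

The limit is the two-sided tail probability of $N(0,1/I_k)$. If $q\ge k+1$ and $\delta_n=n^{-a}$, both rate conditions hold exactly when

$$
\frac1{2k+2}<a<\frac1{2k}.
$$

The idea behind part (i) is as follows. If $\eta-\eta_0$ oscillates rapidly in $x$, the sample behaves as if it contained unobserved heterogeneity of size $\delta_n$. The $j$th moment of this heterogeneity shifts the regression function in the direction $\partial_u^j\mu$, and it can vary over a range of order $\delta_n^j$. When this range is much larger than $n^{-1/2}$, the moment acts as an additional unknown parameter.

## 4. Partially Linear Binary Choice Model

We now specialize (2.1) to

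$$
\mathbb P(Y=1\mid Z,X)=F(\theta Z+\eta(X)). \tag{4.1}
$$

**Assumption 3.** Assumption 1 holds with $\nu$ the Lebesgue measure on $[-1,1]$ and $\Theta^+\subset(0,\infty)$. The link $F$ is a distribution function whose density $f$ is positive and real analytic on $\mathbb R$.

The logit, probit, complementary log-log and Student $t$ links all qualify.

### 4.1. Existence and Relevance

For each $x$, orthogonality of order $k$ places $k$ linear conditions on an infinite-dimensional space. Nonzero OR-IVs therefore exist at every finite order. Their relevance depends on the link.

**Theorem 2.** *Let Assumption 3 hold.*

*(i) If $F$ is not a normal distribution function, Assumption 2 holds at every order, and $I_k>0$ for all $k$.*

*(ii) If $F$ is normal, Assumption 2 holds at order 1, and $I_2=0$.*

*(iii) In both cases $I_k\downarrow0$, and the only instrument that is orthogonal to all orders is zero.*

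By part (iii), no instrument in (4.1) has the global robustness that AE obtain in the linear model. Part (i) shows that every finite degree of robustness is available outside probit. These facts determine the required first-step rates.

**Theorem 3.** *Under Assumption 3, $\theta$ is $\sqrt n$-estimable if and only if the condition in the following table holds.*

| Link | $2\le q<\infty$ | $q=\infty$ |
|---|---|---|
| Normal | $\delta_n=O(n^{-1/4})$ | $\delta_n=O(n^{-1/4})$ |
| Not normal | $\delta_n=O(n^{-1/(2q)})$ | $\delta_n=O(n^{-a})$ for some $a>0$ |

With only a mean-square guarantee, the $n^{-1/4}$ requirement cannot be improved for any of these links. With any $q>2$, it can be improved for every link except probit.

**Remark 1.** The support of $Z$ matters. Suppose $Z$ is binary, $\theta\ne0$, and $f'/f$ is strictly monotone, as for logit and probit. Then $\partial_u\mu$ and $\partial_u^2\mu$ span all functions of $Z$, so $I_2=0$. By Theorem 1(i), $\delta_n=O(n^{-1/4})$ is again necessary.

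### 4.2. Logit and Probit

**Proposition 4.** *Let Assumption 3 hold.*

*(i) If $F(v)=1/(1+e^{-v})$ and $\eta_0=0$, then, with constants independent of $k$,*

$$
I_k\asymp k^{-2}\tanh(\theta_0/4)^{2k}.
$$

*(ii) If $F=\Phi$ and $\delta_n=n^{-a}$ with $0<a<1/4$, then $\liminf_nR_n(c\sqrt n\,\delta_n^2)\ge1/2$ for some $c>0$.*

In case (i), a uniform first-step rate $n^{-a}$ with $1/(2k+2)<a<1/(2k)$ gives an optimal standard error of order $k\coth(\theta_0/4)^k/\sqrt n$. The parametric rate survives, but its constant is exponential in $1/a$. In case (ii), a first-order ORR-IV attains the rate $\delta_n^2$ by Theorem 6 below, so it is rate optimal.

### 4.3. What can be learned without a first step?

Suppose we know only that $|\eta|\le\delta$ for a fixed $\delta>0$. Theorem 3 rules out the parametric rate. For logit we can find the rate that replaces it. Put $S=\tanh(\theta/2)$, $T=\tanh(\delta/2)$, and

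$$
\omega(\theta)=\frac{\int_1^{1/T}[(s^2-S^2)(1-T^2s^2)]^{-1/2}\,ds}{\int_S^{1/T}[(s^2-S^2)(1-T^2s^2)]^{-1/2}\,ds},
\qquad
\rho_n(\theta)=n^{-\omega(\theta)/2}\log n. \tag{4.2}
$$

**Theorem 5.** *Let Assumption 3 hold with $F(v)=1/(1+e^{-v})$ and $B=\delta$, and let $e$ be known.*

*(i) There is an estimator such that*

$$
\lim_{H\to\infty}\limsup_n\sup_{\theta\in\Theta,\ |\eta|\le\delta}\mathbb P_{\theta,\eta}\left(|\hat\theta-\theta|>H\rho_n(\theta)\right)=0.
$$

*(ii) For each $\theta_0\in\Theta$ there is $c>0$ such that, for all large $n$ and every estimator,*

$$
\sup_{\substack{\theta\in\Theta,\ |\theta-\theta_0|\le\rho_n(\theta_0)\\ |\eta|\le\delta}}\mathbb P_{\theta,\eta}\left(|\hat\theta-\theta|\ge c\rho_n(\theta_0)\right)\ge\frac13 .
$$

The exponent $\omega\in(0,1)$ is the value at 1 of the bounded harmonic function that equals 1 on $[-S,S]$ and 0 on the real rays $|s|\ge1/T$. It tends to 1 as $\delta\to0$. When $\delta=\theta$, the substitution $s\mapsto1/s$ gives $\omega=1/2$. So if the nuisance function has the same range as the effect of $Z$, the minimax rate is $n^{-1/4}\log n$.

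The estimator in part (i) is again built from moments that multiply a residual by an instrument. The instrument is given explicitly in (C.4).

## 5. Estimation

The estimator behind Theorems 1 and 3 can also use an estimated design. Let $\hat\eta$ and $\hat e$ be computed on a separate sample. We require $|\hat\eta|\le B$, and that $\hat e$ be a conditional density lying between two fixed positive constants. Define

$$
\kappa(w;\theta,\eta,e)=\frac{\partial_\theta\mu-\beta(x)'A_k}{\sigma^2},\qquad
\beta(x)=\left(\int\frac{A_kA_k'}{\sigma^2}\,e\,d\nu\right)^{-1}\int\frac{A_k\,\partial_\theta\mu}{\sigma^2}\,e\,d\nu .
$$

Under Assumption 2, this $\beta$ attains (3.1). Thus $\kappa$ is an ORR-IV of order $k$, and $\mathbb E[\kappa\,\partial_\theta\mu]=\mathbb E[\sigma^2\kappa^2]=I_k(\theta,\eta)\ge c$.

**Step 1:** Let $\tilde\theta$ minimize $\sum_i(Y_i-\mu(W_i,t,\hat\eta(X_i)))^2$ over $t\in\Theta$.

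**Step 2:** For $t\in\Theta^+$, set $\hat\kappa_t=\kappa(\cdot\,;t,\hat\eta,\hat e)$ and

$$
\hat g(t)=\frac1n\sum_i\left(Y_i-\mu(W_i,t,\hat\eta(X_i))\right)\hat\kappa_t(W_i).
$$

**Step 3:** Let $\hat\theta_k$ be a zero of $\hat g$ closest to $\tilde\theta$, or $\tilde\theta$ itself if there is none.

**Theorem 6.** *Let Assumption 1 hold, and Assumption 2 at order $k$. Along any sequence of parameters and first steps with $\|\hat\eta-\eta\|_q\le\delta_n\to0$ and $\|\hat e-e\|_2\le\zeta_n\to0$,*

$$
\hat\theta_k-\theta=\frac1n\sum_{i=1}^n\frac{\varepsilon_i\,\kappa(W_i;\theta,\eta,e)}{I_k(\theta,\eta)}+O_p\left(\delta_n^{\min(k+1,q)}+\delta_n\zeta_n\right)+o_p(n^{-1/2}),
$$

*where $\varepsilon_i=Y_i-\mu(W_i,\theta,\eta(X_i))$.*

Consider (4.1) under Assumption 3, with a non-normal link and a polynomial uniform rate for $\hat\eta$. For a large enough fixed $k$ and a consistent $\hat e$, the product condition $\delta_n\zeta_n=o(n^{-1/2})$ then gives asymptotic normality, as in AE's linear model.

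## 6. Final Remarks

In the models studied here, a slow first step makes the low-order moments of its own error into nuisance parameters. Instruments of the corresponding order are efficient, and their relevance is the information that remains.

The lower bounds apply when the first step is described only by an error bound. Known smoothness or sparsity of $\eta$ can allow faster rates. We have not determined the exact constant at the boundary exponents $a=1/(2k)$, nor whether the term $\delta_n\zeta_n$ is optimal. Theorem 5 uses the addition formula of the logistic function, and we leave the corresponding rate for other links open.

---

# Appendix

## A. Proofs of Main Results

All lower bounds use the following fine-partition device, in the spirit of Robins and Ritov (1997).

**Lemma 7.** *Let Assumption 1 hold. Let $G_x$ be a probability kernel such that $|\eta_0(x)+u|\le B$ on the support of $G_x$. Let $\bar{\mathbb P}$ have the given law of $W$ and*

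$$
\bar{\mathbb P}(Y=1\mid W=w)=\int\mu(w,\theta,\eta_0(x)+u)\,G_x(du).
$$

*For every $n$ and $\epsilon>0$ there is a random function $\eta$, with $\eta(x)-\eta_0(x)$ distributed as $G_x$ and lying in its support, such that the mixture of $\mathbb P^n_{\theta,\eta}$ is within $\epsilon$ of $\bar{\mathbb P}^n$ in total variation.*

**Proof of Lemma 7:** Partition the range of $X$ into $M$ cells of equal probability. Attach an independent uniform variable to each cell. Let $\eta(x)-\eta_0(x)$ be the quantile function of $G_x$, evaluated at the variable attached to the cell of $x$. If $X_1,\dots,X_n$ lie in distinct cells, the conditional law of the outcomes given $W_1,\dots,W_n$ is the same under the mixture and under $\bar{\mathbb P}^n$. This event fails with probability at most $n^2/M$. ∎

**Proof of Theorem 1:** (i) Choose a mass $\pi_n$ and a radius $r_n$ as follows.

- If $k\le q$, set $\pi_n=1$ and $r_n=\min(\delta_n,n^{-1/(4k)})$.
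- If $k>q$, set $\pi_n=\min(\delta_n^q,1)$ and $r_n=(\sqrt n\,\pi_n)^{-1/(2k)}$.

In both cases $r_n\to0$ and $\sqrt n\,\pi_nr_n^k\to\infty$.

Since Vandermonde matrices are invertible, there are numbers $a_{ij}$ with

$$
\sum_{i=0}^ka_{ij}(i/k)^l=j!\,\mathbf 1\{l=j\},\qquad 0\le l\le k,\quad1\le j\le k.
$$

Let $\lambda_j$ be the signed measure with mass $r_n^{-j}a_{ij}$ at $r_ni/k$. It has total mass zero. By Taylor's theorem, $\int g\,d\lambda_j=g^{(j)}(0)+O(r_n)$ whenever $g^{(k+1)}$ is bounded.

Let $G^0$ put mass $1-\pi_n$ at zero and spread mass $\pi_n$ equally over the $k+1$ points $r_ni/k$. Fix a bounded $\beta$. For fixed $h\in\mathbb R$, set

$$
\theta_h=\theta_0+\frac h{\sqrt n},\qquad G_x^h=G^0-\frac h{\sqrt n}\sum_{j=1}^k\beta_j(x)\lambda_j .
$$

Each mass changes by $O(n^{-1/2}r_n^{-k})=o(\pi_n)$, so $G_x^h$ is a probability measure for large $n$.

Let $\bar{\mathbb P}_h$ be the law in Lemma 7 for $(\theta_h,G^h_x)$, and let $p_h(w)$ be its regression function. Uniformly in $w$, we have $p_0\to\mu(w,\theta_0,\eta_0(x))$ and

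$$
p_h-p_0=\frac h{\sqrt n}\,(v+o(1)),\qquad v=\partial_\theta\mu-\beta(x)'A_k,
$$

with $v$ evaluated at $(\theta_0,\eta_0)$. The likelihood ratio of one observation is $1+(Y-p_0)(p_h-p_0)/[p_0(1-p_0)]$. Expanding its logarithm gives, under $\bar{\mathbb P}_0^n$,

$$
\log\frac{d\bar{\mathbb P}_h^n}{d\bar{\mathbb P}_0^n}=hU_n-\frac{h^2J}2+o_p(1),\qquad U_n\overset{d}{\to}N(0,J),\qquad J=\mathbb E[v^2/\sigma^2].
$$

If $J>0$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that this expansion implies, for every sequence of estimators,

$$
\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}\bar{\mathbb P}^n_h\left(\sqrt n\,|\hat\theta-\theta_h|>t\right)\ge2\Phi(-t\sqrt J).
$$

If $J=0$, the laws merge in total variation. Taking $m$ values of $h$ more than $2t$ apart gives the bound $1-1/m$, so the display holds in this case too.

It remains to check that the random function of Lemma 7 satisfies $\|\eta-\eta_0\|_q\le\delta_n$. If $k\le q$, this follows from $r_n\le\delta_n$. If $k>q$, the mean of $\|\eta-\eta_0\|_q^q$ is at most $2\pi_nr_n^q$. By Markov's inequality, the constraint then fails with probability at most $2r_n^q\to0$. Hence $\liminf_nR_n(t)\ge2\Phi(-t\sqrt J)$. Letting $J$ decrease to $I_k$ proves (i). The same argument applies along any subsequence.

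(ii) Apply Theorem 6 with $\hat\eta=\eta_0$ and $\hat e=e$. Along any sequence of parameters in the neighborhoods defining $R_n$, the formula for $\beta$ in Section 5 gives $I_k(\theta,\eta)\to I_k$. The summands are bounded, so $\sqrt n(\hat\theta_k-\theta)\overset{d}{\to}N(0,1/I_k)$. This matches (i). ∎

**Proof of Theorem 2:** Assumption 2(i) holds because $f$ is bounded below on compact sets and $\mathbb E[Z^2]>0$. The Gram matrix in Assumption 2(ii) does not depend on $x$ and is continuous in $(\theta,u)$. By compactness, it suffices to check linear independence at each $(\theta,u)$.

(i) Suppose that

$$
a_0\,zf(\theta z+u)+\sum_{j=1}^ka_jf^{(j-1)}(\theta z+u)=0\quad\text{for }z\in[-1,1].
$$

By analyticity,

$$
\frac{a_0}\theta(v-u)f(v)+\sum_{j=1}^ka_jf^{(j-1)}(v)=0\quad\text{for all }v\in\mathbb R.
$$

Since $f$ is integrable, this is also an identity between tempered distributions. Take its Fourier transform, and let $\hat f$ be the characteristic function of $F$.

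If $a_0=0$, we obtain $\sum_ja_j(-i\xi)^{j-1}\hat f(\xi)=0$. As $\hat f\ne0$ near the origin, all $a_j$ vanish.

If $a_0\ne0$, we obtain $\hat f'=P\hat f$ for a polynomial $P$. Then $\hat f(\xi)\exp(-\int_0^\xi P)$ has distributional derivative zero, so $\hat f$ is the exponential of a polynomial. The theorem of Marcinkiewicz (1939) states that a characteristic function of this form belongs to a normal or a degenerate law. Both are excluded.

(ii) The functions $f(\theta z+u)$ and $zf(\theta z+u)$ are linearly independent because $f>0$. For normal $F$, $f'/f$ is affine with nonzero slope. Thus $zf(\theta z+u)$ is a linear combination of $f(\theta z+u)$ and $f'(\theta z+u)$ with bounded coefficients, and $I_2=0$.

(iii) Let $\kappa$ be orthogonal to all orders. For almost every $x$, the function $g(z)=\kappa(z,x)e(z|x)$ is in $L^2[-1,1]$, and all derivatives of the analytic function

$$
u\mapsto\int_{-1}^1g(z)f(\theta_0z+u)\,dz
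$$

vanish at $u=\eta_0(x)$. This convolution is therefore zero on $\mathbb R$. Since $\hat f\ne0$ near the origin, the Fourier transform of $g$ vanishes there. That transform is entire, so $g=0$.

Hence $\kappa=0$, and the union over $k$ of the increasing spaces $\{\beta(X)'A_k/\sigma\}$ is dense in $L^2(W)$. By (3.1), $I_k\downarrow0$. ∎

**Proof of Theorem 3:** For sufficiency, use Theorems 2 and 6 with $\hat e=e$. Take $k=1$ for a normal link. Otherwise take $k+1\ge q$ if $q<\infty$, and $k+1\ge1/(2a)$ if $q=\infty$.

For necessity, suppose that the condition in the table fails. For a normal link, $\sqrt n\,\delta_n^2\to\infty$ along a subsequence. Theorem 1(i) with $k=2$ gives $\limsup_nR_n(t)=1$ for every $t$.

For any other link and every $k$, we have $\sqrt n\,\delta_n^{\min(k,q)}\to\infty$ along a subsequence. So $\limsup_nR_n(t)\ge2\Phi(-t\sqrt{I_k})$ for every $k$. The right side tends to 1 by Theorem 2(iii). ∎

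**Proof of Proposition 4:** (i) Put $s=\tanh(\theta_0z/2)$, $S=\tanh(\theta_0/2)$ and $r=\tanh(\theta_0/4)$. At $u=0$, induction shows that $\partial_u^j\mu$ is $1-s^2$ times a polynomial in $s$ of exact degree $j-1$. Also $\partial_\theta\mu=(1-s^2)\operatorname{artanh}(s)/(2\theta_0)$. All weights in (3.1) are bounded above and below, so

$$
I_k\asymp\min_{\deg P<k}\int_{-S}^S(\operatorname{artanh}s-P(s))^2\,ds .
$$

Write $s=S\cos\varphi$. Since $S=2r/(1+r^2)$,

$$
\operatorname{artanh}(S\cos\varphi)=2\sum_{j\text{ odd}}\frac{r^j}j\cos j\varphi .
$$

Truncating the series gives $I_k\le Cr^{2k}/k^2$.

Conversely, let $j$ be the smallest odd integer with $j\ge k$. Using $2\sin\varphi\sin((j+1)\varphi)=\cos j\varphi-\cos((j+2)\varphi)$, we find for every $P$ of degree below $k$ that

$$
\int_{-S}^S(\operatorname{artanh}s-P(s))\sin((j+1)\varphi)\,ds=\frac{\pi S}2\left(\frac{r^j}j-\frac{r^{j+2}}{j+2}\right)\ge\frac{c\,r^k}k .
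$$

The Cauchy–Schwarz inequality gives the lower bound.

(ii) We match Gaussian moments, as is usual for Gaussian mixtures (see Kotekal, 2024). Choose an integer $m$ with $2ma>1/2$. Gaussian quadrature gives a finitely supported variable $V$ whose first $2m-1$ moments are those of $V^*\sim N(0,1)$. Set $b=c_0\delta_n$ and $\lambda=\sqrt{1+b^2}$.

Since $\mathbb E[\Phi(\lambda v+bV^*)]=\Phi(v)$, Taylor's theorem gives, uniformly in $v$,

$$
\mathbb E[\Phi(\lambda v+bV)]=\Phi(v)+O(b^{2m})=\Phi(v)+o(n^{-1/2}).
$$

Apply Lemma 7 with $\theta=\lambda\theta_0$ and $G_x$ the law of $(\lambda-1)\eta_0(x)+bV$. For small $c_0$, this law is supported in $[-\delta_n,\delta_n]$. The resulting $n$-sample law merges with $\mathbb P^n_{\theta_0,\eta_0}$ in total variation, while $\lambda\theta_0-\theta_0\asymp\delta_n^2$. The two-point testing bound completes the proof. ∎

## B. Asymptotic Theory

**Proof of Theorem 6:** Write $\kappa=\kappa(\cdot\,;\theta,\eta,e)$. By Assumptions 1 and 2(ii), $\hat\kappa_t$ and its first two derivatives in $t$ are uniformly bounded, and $\|\hat\kappa_\theta-\kappa\|_2\le C(\delta_n+\zeta_n)$.

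The summands in Step 1 are bounded and Lipschitz in $t$. Their average therefore equals

$$
\mathbb E[\varepsilon^2]+\mathbb E[(\mu(W,t,\eta(X))-\mu(W,\theta,\eta(X)))^2]+o_p(1)
$$

uniformly in $t$. Assumption 2(i) gives $\tilde\theta-\theta=o_p(1)$.

Next,

$$
\mathbb E[\hat g(\theta)]=\mathbb E\int\left[\mu(z,X,\theta,\eta(X))-\mu(z,X,\theta,\hat\eta(X))\right]\hat\kappa_\theta(z,X)\,e(z|X)\,\nu(dz).
$$

Replacing $e$ by $\hat e$ changes this by at most $C\delta_n\zeta_n$. After the replacement, expand the bracket around $\hat\eta(X)$. The terms of orders $1,\dots,k$ integrate to zero by the construction of $\hat\kappa_\theta$. The remainder is at most $C\,\mathbb E|\eta-\hat\eta|^{k+1}\le C\delta_n^{\min(k+1,q)}$, because both functions are bounded.

Each summand of $\hat g(\theta)$ differs from $\varepsilon_i\kappa(W_i)$ by $o(1)$ in $L^2$. Hence

$$
\hat g(\theta)=\frac1n\sum_i\varepsilon_i\kappa(W_i)+O\left(\delta_n^{\min(k+1,q)}+\delta_n\zeta_n\right)+o_p(n^{-1/2}).
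$$

The same bounds give $\hat g'(\theta)=-I_k(\theta,\eta)+o_p(1)$ and $|\hat g''|\le C$. With probability tending to one, $\hat g'\le-c$ on a neighborhood of $\theta$ of fixed radius, and $\hat g$ has a unique zero there. That zero is consistent, so it is the one closest to $\tilde\theta$. The mean value theorem gives $\hat\theta_k-\theta=\hat g(\theta)/(I_k(\theta,\eta)+o_p(1))$. ∎

## C. The Logit Model without a First Step

Fix a candidate value $t\in\Theta$, and set $S=\tanh(t/2)$ and $T=\tanh(\delta/2)$. All constants below are uniform in $t\in\Theta$, by continuity and compactness.

Let $K$ and $K'$ be the complete elliptic integrals, and $\operatorname{cd}$ the Jacobi function, with modulus $ST$. Put

$$
\chi(\varphi)=\operatorname{cd}(2K\varphi/\pi),\qquad s(\varphi)=S\chi(\varphi),\qquad L=\pi K'/(2K).
$$

We use the following standard facts (Olver et al., 2010, Chapter 22).

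(a) $\chi$ is even and elliptic of order two, with periods $2\pi$ and $2iL$ and simple poles at $\pm\pi/2+iL$. It satisfies $\chi(\varphi+\pi)=-\chi(\varphi)$ and $\chi(\varphi+iL)=1/(ST\chi(\varphi))$.

(b) $s'^2=(2K/\pi)^2(S^2-s^2)(1-T^2s^2)$. On $[0,\pi]$, $s$ decreases from $S$ to $-S$. For $y\in[0,L]$, $s(iy)$ increases from $S$ to $1/T$.

(c) $s$ maps the open rectangle $(0,\pi)\times(0,L)$ onto the lower half-plane, and $(-\pi,0)\times(0,L)$ onto the upper half-plane.

Define $\ell\in(0,L)$ by $s(i\ell)=1$. By (b) and (4.2), $\ell/L=1-\omega(t)$.

Let $\varphi(s)\in[0,\pi]$ be the inverse of $s(\varphi)$. For a continuous $h$ on $[-S,S]$ and $k\ge1$, set

$$
b_k(h)=\int_{-S}^Sh(s)\sin(k\varphi(s))\,ds=\frac i2\int_{-\pi}^\pi h(s(\varphi))s'(\varphi)e^{ik\varphi}\,d\varphi. \tag{C.1}
$$

For a probability measure $G$ on $[-\delta,\delta]$, let $M_G(a)=\int\tanh(a+u/2)\,G(du)$. Then $M_G(\theta z/2)$ is the mean of $2Y-1$ at $Z=z$ when the nuisance value is drawn from $G$. Write $\theta=(1+\Delta)t$ and $a=tz/2=\operatorname{artanh}s$. The addition formula for $\tanh$ gives

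$$
\frac{M_G(\theta z/2)-s}{1-s^2}=D_{\Delta,G}(s)+\int h_u(s)\,G(du), \tag{C.2}
$$

where

$$
D_{\Delta,G}(s)=\frac{M_G((1+\Delta)a)-M_G(a)}{1-s^2},\qquad h_u(s)=\frac{\tanh(u/2)}{1+s\tanh(u/2)} .
$$

The next two lemmas show that the coefficients of the nuisance term decay like $e^{-kL}$, while those of the signal term decay only like $e^{-k\ell}$.

**Lemma 8.** *For $|u|\le\delta$, define $\psi\in[0,\pi]$ by $\tanh(u/2)=-T\chi(\psi)$. Then*

$$
b_k(h_u)=\frac{\pi\,(\cos(k\pi/2)-\cos k\psi)}{\sinh kL}.
$$

**Proof of Lemma 8:** Both sides vanish at $u=0$. Otherwise $h_u(s(\varphi))s'(\varphi)$ is the logarithmic derivative of $1-ST\chi(\psi)\chi(\varphi)$. By (a), this function has zeros at $\pm\psi+iL$, counted with multiplicity, and poles at $\pm\pi/2+iL$.

Let $J$ be the last integral in (C.1). The residue theorem on the cylinder $0\le\operatorname{Im}\varphi\le2L$ gives

$$
(1-e^{-2kL})J=4\pi i\,e^{-kL}(\cos k\psi-\cos(k\pi/2)).
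$$

Solve for $J$ and multiply by $i/2$. ∎

**Lemma 9.** *There are $\Delta_0\in(0,1/2]$ and $k_0$ such that, for all $G$ and $|\Delta|\le\Delta_0$,*

$$
|b_k(D_{\Delta,G})|\le C|\Delta|\,k^{-1-\Delta}e^{-k\ell}\quad\text{for all }k\ge1,
$$

$$
\operatorname{sgn}(\Delta)\,b_k(D_{\Delta,G})\ge c|\Delta|\,k^{-1-\Delta}e^{-k\ell}\quad\text{for even }k\ge k_0 .
$$

**Proof of Lemma 9:** Write $D=D_{\Delta,G}$, $\ell_1=(\ell+L)/2$ and $s_1=s(i\ell_1)\in(1,1/T)$. Consider the cylinder $0\le\operatorname{Im}\varphi\le\ell_1$, cut along the slits $i[\ell,\ell_1]$ and $\pi+i[\ell,\ell_1]$.

*Moving the contour.* By (b) and (c), $a=\operatorname{artanh}s(\varphi)$ is analytic on the cut cylinder, with $|\operatorname{Im}a|\le\pi/2$. The singularities of $M_G$ lie in

$$
\mathcal S=[-\delta/2,\delta/2]+i\pi/2+i\pi\mathbb Z .
$$

The function $\tanh$ maps $\mathcal S$ to the real rays $|s|\ge1/T$ together with $\infty$. On the cylinder, $s$ stays in a compact set disjoint from these rays. So $a$ stays at a positive distance from $\mathcal S$.

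For small $\Delta_0$, the same holds for $\lambda a$ whenever $|\lambda-1|\le\Delta_0$. Indeed, $\lambda a$ is close to $a$ if $|\operatorname{Re}a|\le\delta+1$, and otherwise $|\operatorname{Re}\lambda a|\ge(\delta+1)/2$. It follows that $|M_G'(\lambda a)|\le Ce^{-2\lambda|\operatorname{Re}a|}$. Since $1/(1-s^2)=\cosh^2a$,

$$
|D|\le C|\Delta|\,|a|\,e^{2|\Delta||\operatorname{Re}a|}.
$$

Near $s=\pm1$ this bound is $O(|1\mp s|^{-1/2}\log(1/|1\mp s|))$, so small circles around the tips of the slits contribute nothing in the limit. We may therefore move the contour in (C.1) up to $\operatorname{Im}\varphi=\ell_1$, wrapping around the slits. On the top line $a$ is bounded, and the contribution is $O(|\Delta|e^{-k\ell_1})$.

*The slits.* The contour descends the left side of the first slit, where $s$ is approached from the upper half-plane, and ascends the right side. Let $y(s)$ solve $s(iy)=s$. The contribution of this slit is

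$$
Q_k(G)=\int_1^{s_1}\operatorname{Im}D(s+i0)\,e^{-ky(s)}\,ds .
$$

Here $a=\alpha+i\pi/2$ with $e^{2\alpha}=(s+1)/(s-1)$, and $M_G(a)$ is real. The identity $\operatorname{Im}\tanh(x+iy)=\sin2y/(\cosh2x+\cos2y)$ gives

$$
\operatorname{Im}D(s+i0)=\frac{\sin\pi\Delta}{s^2-1}\int\frac{G(du)}{\cosh(2(1+\Delta)\alpha+u)-\cos\pi\Delta}.
$$

Because $s_1<1/T$, we have $2(1+\Delta)\alpha-\delta\ge c$ for small $\Delta_0$. Thus the last display has the sign of $\Delta$, and its absolute value is $\asymp|\Delta|(s-1)^\Delta$. Also $y(s)-\ell\asymp s-1$ on $[1,s_1]$, by (b). Hence

$$
\operatorname{sgn}(\Delta)\,Q_k(G)\asymp|\Delta|\,k^{-1-\Delta}e^{-k\ell}. \tag{C.3}
$$

Let $G^-$ be the reflection of $G$. Since $s(\varphi+\pi)=-s(\varphi)$ and $D_{\Delta,G}(-s)=-D_{\Delta,G^-}(s)$, the second slit contributes $(-1)^kQ_k(G^-)$. Therefore

$$
b_k(D)=Q_k(G)+(-1)^kQ_k(G^-)+O(|\Delta|e^{-k\ell_1}).
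$$

Both claims follow from (C.3) and $\ell_1>\ell$. ∎

**Proof of Theorem 5(i):** Let $G$ be the law of $\eta(X)$ and $m(z)=M_G(\theta z/2)$. For every bounded $g$,

$$
\mathbb E\left[\frac{(2Y-1)g(Z)}{e(Z|X)}\right]=\int_{-1}^1g(z)m(z)\,dz .
$$

*A preliminary estimator.* Taking $g(z)=z^j$ gives unbiased estimates of the moments of $m$, with variances at most $C/n$. Fit $(\theta,G)$ by minimizing the sum over $j\ge0$ of $2^{-j}$ times the absolute error in the $j$th moment. Call the fitted coefficient $\tilde\theta$.

The moments determine $m$ on $[-1,1]$, and hence on $\mathbb R$ by analyticity. They therefore determine $\theta$, because $1-m(z)\asymp e^{-\theta z}$ as $z\to\infty$. The pairs $(\theta,G)$ form a compact set under weak convergence, and the moments are continuous on it. So $\tilde\theta$ is uniformly consistent.

*The moment.* For $t\in\Theta$, let $k$ be the smallest even integer with $k\ge(\log n)/(2L)$. Then

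$$
e^{-kL}\asymp n^{-1/2},\qquad k^{-1}e^{-k\ell}\asymp n^{-1/2}/\rho_n(t).
$$

Define the bounded instrument and its sample moment

$$
\kappa_t(W)=\frac{t\sin\left(k\varphi(\tanh(tZ/2))\right)}{e(Z|X)},\qquad
\hat b(t)=\frac1n\sum_i\left(Y_i-F(tZ_i)\right)\kappa_t(W_i). \tag{C.4}
$$

Since $ds/(1-s^2)=(t/2)\,dz$, the mean of $\hat b(t)$ is $b_k$ applied to (C.2). Its variance is at most $C/n$.

Choose $\epsilon_0$ so that $|t-\theta|\le2\epsilon_0$ implies $|\Delta|\le\Delta_0$. For such $t\ne\theta$ and large $n$, Lemmas 8 and 9 give

$$
\sqrt n\operatorname{sgn}(\theta-t)\,\mathbb E[\hat b(t)]\ge\frac{c\,|\theta-t|\,k^{-\Delta}}{\rho_n(t)}-C .
$$

By Chebyshev's inequality,

$$
\mathbb P\left((\theta-t)\,\hat b(t)\le0\right)\le\frac{Ck^{2\Delta}\rho_n(t)^2}{(\theta-t)^2}. \tag{C.5}
$$

*The estimator.* Form a grid in $\Theta$ by $t_0=\min\Theta$ and $t_{j+1}=t_j+\rho_n(t_j)$. Let $\hat\theta$ be the largest grid point within $\epsilon_0$ of $\tilde\theta$ at which $\hat b>0$, or $t_0$ if there is none. We sum (C.5) over the grid points with $H\rho_n(\theta)\le|t_j-\theta|\le2\epsilon_0$, for $H\ge1$.

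- If $|t_j-\theta|\le1/\log n$, then $k^\Delta\asymp1$, and $\rho_n(t_j)\asymp\rho_n(\theta)$ because $\omega$ is Lipschitz on $\Theta$. These points contribute at most $C/H$.
- The other points contribute at most $C(\log n)^3\sum_j\rho_n(t_j)^2\le C(\log n)^3\max_\Theta\rho_n$, which tends to zero.

So, outside an event of probability $C/H+o(1)$, all these signs are correct and $|\tilde\theta-\theta|\le\epsilon_0/2$. Then $\hat\theta<\theta+H\rho_n(\theta)$. Also $\hat\theta$ is at least the last grid point below $\theta-H\rho_n(\theta)$, or at least $t_0$ if there is no such point. Hence $|\hat\theta-\theta|\le(H+C)\rho_n(\theta)$. ∎

**Proof of Theorem 5(ii):** Take $t=\theta_0$ and $|\Delta|=c_0\rho_n(\theta_0)$, with the sign chosen so that $(1+\Delta)\theta_0\in\Theta$. The constant $c_0\in(0,1)$ will be small, and the constants $C$ below do not depend on it.

Parametrize $u\in[-\delta,\delta]$ by $\psi$ as in Lemma 8, and let $G_0$ make $\psi$ uniform on $[0,\pi]$. We construct $G_1$ such that the data cannot distinguish $(\theta_0,G_1)$ from $((1+\Delta)\theta_0,G_0)$.

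Put $d_k=b_k(D_{\Delta,G_0})$ and $N=\lceil(\log n)/(2L)\rceil$. Since $N^{|\Delta|}\to1$, Lemma 9 gives

$$
\sum_{k\le N+2}|d_k|\sinh kL\le Cc_0,\qquad|d_{N+j}|\le Cc_0\,n^{-1/2}e^{-j\ell}\quad(j\ge1).
$$

Define $r_k=0$ for $k\le N$ and $r_k=d_k$ for $k\ge N+3$. Choose $r_{N+1}$ and $r_{N+2}$ so that the sums of $r_k$ over even $k$ and over odd $k$ both vanish. These two terms are at most $Cc_0n^{-1/2}$ in absolute value.

Set $\gamma_k=(r_k-d_k)\sinh(kL)/\pi$. Then $\gamma_k=0$ for $k>N+2$, and $\sum_k|\gamma_k|\le Cc_0$. For small $c_0$,

$$
\frac1\pi\left(1+2\sum_k\gamma_k\cos k\psi\right)
$$

is therefore a probability density on $[0,\pi]$. Let $G_1$ be the corresponding law of $u$.

Consider the difference of the two regression functions, scaled as

$$
h(s)=\frac{M_{G_0}((1+\Delta)a)-M_{G_1}(a)}{1-s^2}=D_{\Delta,G_0}(s)+\int h_u(s)\,(G_0-G_1)(du).
$$

By Lemma 8, $b_k(h)=d_k+\pi\gamma_k/\sinh kL=r_k$ for every $k$. Fourier inversion in (C.1) gives

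$$
-h(s(\varphi))s'(\varphi)=\frac2\pi\operatorname{Im}\left(e^{iN\varphi}A(\varphi)\right),\qquad A(\varphi)=\sum_{j\ge1}r_{N+j}e^{ij\varphi}.
$$

By construction, $A(0)=A(\pi)=0$ and $|A'|\le Cc_0n^{-1/2}$. By (b), $|s'(\varphi)|\ge c\min(\varphi,\pi-\varphi)$ on $[0,\pi]$. Hence $\sup|h|\le Cc_0n^{-1/2}$.

The two conditional probabilities of $Y=1$ are bounded away from 0 and 1, and they differ by at most $Cc_0n^{-1/2}$. The Kullback–Leibler divergence between the two $n$-sample laws is thus at most $Cc_0^2$. For small $c_0$, their total variation distance is at most $1/5$. Under one of them, any estimator errs by at least $\theta_0|\Delta|/2$ with probability at least $2/5$. Lemma 7, with $\eta_0=0$, transfers this bound to a fixed function with $|\eta|\le\delta$, with probability at least $1/3$. ∎
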